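# Optimal Teaching of Noisy Concepts by Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how many samples are needed to teach a Normal mean, a coin or a $k$-armed bandit when the teacher can neither change nor hide an outcome. Walsh and Goschin stated an expected teaching time of $O(1/\epsilon)$ for a Normal mean. We show that the optimal time is $\Theta(\epsilon^{-2/3})$, attained with no chance of error. Our upper and lower bounds match for every failure probability up to $1/2$, every number of arms, and every limit on how far the learner may depart from the empirical mean. We also show that the stopping rule behind the earlier bound actually takes about $0.745\,\epsilon^{-4/3}$ samples on average. At any fixed confidence, adding a deadline brings that rule down to the optimal order.

## 1 Introduction

A learner that estimates the mean of a noisy quantity on its own needs about $1/\epsilon^2$ samples to reach accuracy $\epsilon$. A teacher who knows the mean can shorten the lesson without controlling a single outcome. Picture an instructor showing a student how often a slot machine pays out. She can watch the running average and walk away when it happens to be right. However, she must also plan for the unlucky lessons in which the average drifts off and stays wrong for a long time. These lessons are rare, but they can account for most of her expected effort.

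Walsh and Goschin [2012] introduced this kind of teaching in their *Noisy Subset Teaching Dimension* (NSTD) protocol. Their main quantitative result, Theorem 3, states that a Normal mean can be taught with $O(1/\epsilon)$ samples in expectation. Their teacher stops when the empirical mean first comes close to the truth. We know of no later improvement or correction of this bound.

In this paper we find the optimal teaching time. It depends on the failure probability $\delta$ and on how close to the empirical mean the learner must stay. Table 1 lists the main special cases.

Table 1: Order of the optimal expected teaching time, for $0\le\delta\le 1/2$

| Learner | Normal mean | Coin (worst bias) |
|---|---|---|
| unrestricted | $\epsilon^{-2/3}$ | $\epsilon^{-2/3}$ |
| within $\epsilon$ of the empirical mean | $\min\{\epsilon^{-2/3}/\delta,\ \epsilon^{-4/3}\}$ | $\min\{\epsilon^{-1}/\delta,\ \epsilon^{-3/2}\}$ |

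The first row lowers the exponent from $1$ to $2/3$, even when no failure is allowed. The second row shows that, for a Normal mean and fixed $\delta>0$, the same improvement is available with Walsh and Goschin's own learner. It also shows that their estimate of the first entrance time is incorrect. Both rows are cases of one formula, Theorem 3 below, which covers all intermediate learners and any number of arms.

## 2 Alternate Approaches

Teaching Dimension [Goldman and Kearns, 1995] and Subset Teaching Dimension [Zilles et al., 2011] measure the teachability of deterministic concepts, and NSTD extends the latter to noisy labels. Later work on stochastic problems has usually given the teacher more power, such as choosing responses [Peltola et al., 2019] or rewards [Zhang et al., 2021]. In super-teaching [Ma et al., 2018; Barak-Pelleg and Berend, 2026], the teacher discards part of an i.i.d. sample. Our teacher must show every outcome, so those rates do not apply. Kirichenko and Grünwald [2020] study the opposite situation, where the stopping time is adversarial.

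The closest later result is by Wetterwald, Shayevitz and Wigger [2026]. Their estimator receives $t$ samples from a finite alphabet, together with an $m$-valued message that depends only on the parameter. They determine the minimax squared error to be $1/(tm^2)$ up to a logarithmic factor, using a cyclic labeling of a grid. We borrow that labeling, which is also familiar from coding with side information [Zamir et al., 2002]. Sending their message through the sample size already suggests the exponent $2/3$, with a logarithmic loss and some chance of error. Our data-dependent stopping rule removes both. Their lower bound does not cover a teacher that reacts to the data, and they do not consider learners that must stay near the empirical mean.

A centered random walk that can jump over a fixed bounded set avoids it for $t$ steps with probability of order $t^{-1/2}$ [Kesten and Spitzer, 1963; Vysotsky, 2015]. We need bounds for a widening interval that are uniform in $\epsilon$, and we prove them directly. The tools are classical: Huber's [1964] function, a discrete form of Tanaka's formula, and the maximized-likelihood integral of Shtarkov [1987]. Lemma 1 is in the spirit of Burkholder's [1966] weak-type inequality.

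## 3 Teachers and Learners

This section defines the teaching problem and the family of teachers used in all of our upper bounds. It ends with a lemma about stopped random walks. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We have not optimized them.

### 3.1 A Framework for Teaching by Stopping

There are $k\ge1$ arms. Arm $a$ has its own independent tape of i.i.d. outcomes with mean $p_a$, and each pull reveals the next entry. In the *Normal class* the outcomes are $N(p_a,1)$ with $p_a\in\mathbb R$, and we set $b=0$. In the *coin class* they are Bernoulli with $p_a\in[0,1]$, and we set $b=1$.

**Definition 1.** *A* teacher *knows $p=(p_1,\dots,p_k)$ and uses the outcomes so far to decide which arm to pull and when to stop. It pulls arm $a$ a total of $\tau_a\ge1$ times, and $\tau=\sum_a\tau_a$. A* learner *maps the unordered collection of all (arm, outcome) pairs to an estimate $\hat p$. The two may share a random seed that is independent of $p$ and of the tapes.*

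**Definition 2.** *Let $\bar X^a$ be the final empirical mean of arm $a$. A lesson* succeeds *with accuracy $\epsilon$ and tolerance $\eta\in[0,\infty]$ if*
$$|\hat p_a-p_a|\le\epsilon\quad\text{and}\quad|\hat p_a-\bar X^a|\le\eta\qquad\text{for every }a.$$
*The* teaching time *$\mathcal T_k(\epsilon,\delta,\eta)$ is the infimum of $\sup_pE_p\tau$ over teacher-learner pairs that succeed with probability at least $1-\delta$ for every $p$.*

The tolerance limits how much the learner may infer beyond the data. At $\eta=0$ it reports the empirical mean. The distribution consistent learners of Walsh and Goschin correspond to $\eta$ of order $\epsilon$. At $\eta=\infty$ the pair may use any convention agreed on in advance. We read $1/0$ as $\infty$ and $1/\infty$ as $0$.

For a single arm, we write $\bar X_t$ for the mean of the first $t$ outcomes, $\xi_t=X_t-p$ for the centered outcomes, and $v$ for their variance. The associated random walk is $S_t=\xi_1+\dots+\xi_t$.

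### 3.2 Cyclic Teachers

**Definition 3.** *The* cyclic pair *of period $m$ for a single arm is defined as follows.*

- *If $m=1$, let $r=\epsilon$. Every $t\ge1$ is an* inspection time, *and the learner reports $\bar X_t$.*
- *If $m\ge2$, let $r=\epsilon(m-1)$, and let $j$ be the integer with $2\epsilon j\in(p-\epsilon,p+\epsilon]$. The inspection times are the $t\ge1$ with $t\equiv j\pmod m$. Given $t$ samples, the learner reports the unique point of $\{2\epsilon i:i\equiv t\pmod m\}$ in $(\bar X_t-\epsilon m,\bar X_t+\epsilon m]$.*

*In both cases, the teacher stops at the first inspection time $\tau$ with $|S_\tau|\le r\tau$.*

Period 1 is the first-entrance rule of Walsh and Goschin. For $m\ge2$, the stopping condition gives
$$(p-\epsilon,p+\epsilon]\subseteq(\bar X_\tau-\epsilon m,\bar X_\tau+\epsilon m],$$
so the learner reports $2\epsilon j$. A cyclic pair is therefore always $\epsilon$-accurate when it stops. It needs tolerance $0$ if $m=1$ and at most $\epsilon m$ otherwise. In both cases $\epsilon m/2\le r\le\epsilon m$.

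Let $N$ be an inspection time, $\sigma=\tau\wedge N$, and $M=\max_{t\le\sigma}|S_t|$. If $\sigma>m$, then the teacher declined to stop at $\sigma-m$, so $|S_{\sigma-m}|>r(\sigma-m)$. Hence in all cases
$$\sigma\le m+M/r.\tag{1}$$

### 3.3 Stopped Random Walks

For a bounded stopping time $\sigma$, let $M=\max_{t\le\sigma}|S_t|$ and $A=ES_\sigma^2$. Wald's identity states that $A=vE\sigma$. Doob's inequalities give $EM^2\le4A$ and $EM^4\le(4/3)^4ES_\sigma^4\le4ES_\sigma^4$.

For $h>0$, define $\psi_h(x)=x^2/(2h)$ when $|x|\le h$, and $\psi_h(x)=|x|-h/2$ otherwise. Let $\psi_0(x)=|x|$. Then $|x|-h/2\le\psi_h(x)\le|x|$.

**Lemma 1.** *In the Normal and coin classes, every bounded stopping time $\sigma$ satisfies the following.*

*(a) $EM^4\le32vE[\sigma M^2]+20A$. In particular, $EM^4\le(128vN+20)A$ if $\sigma\le N$.*

*(b) If $R>0$, $0\le h\le R$ and $EM^4\le R^2A/2$, then $A\le4R\,E\psi_h(S_\sigma)$.*

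*Proof.* In both classes $|E\xi^3|\le v$ and $E\xi^4\le3v$. Therefore
$$E(x+\xi)^4-x^4\le6vx^2+4v|x|+3v\le8vx^2+5v.$$
Summing over the steps before $\sigma$ gives $ES_\sigma^4\le8vE[\sigma M^2]+5A$, and Doob's inequalities give (a).

Checking the ranges $|x|\le h$, $h<|x|\le R$ and $|x|>R$ shows that $x^2\le2R\psi_h(x)+x^4/R^2$. Taking expectations at $S_\sigma$ gives $A\le2RE\psi_h(S_\sigma)+A/2$, which is (b). □

## 4 Concept Classes

We begin with a bound that uses only the variance. We then find the full dependence on $\epsilon$, $\delta$ and $\eta$, first for one arm and then for many.

### 4.1 Distributions with Bounded Variance

**Theorem 1.** *For any distribution with finite variance $v$, the cyclic pair has $E\tau\le2m+4v/r^2$. In particular, the pair with $m=1+\lceil(2/\epsilon)^{2/3}\rceil$ teaches the mean of every distribution with $v\le1$ to accuracy $\epsilon$, with probability one, and*
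$$E\tau\le5\epsilon^{-2/3}+4.$$

*Proof.* Let $N$ be an inspection time, $\sigma=\tau\wedge N$ and $x=E\sigma$. By (1) and the facts in Section 3.3,
$$x\le m+EM/r\le m+2\sqrt{vx}/r.$$
If $x>m$, squaring gives $x^2-2mx\le4vx/r^2$. So $x\le2m+4v/r^2$ in all cases, and we let $N\to\infty$. For the stated $m$, this bound is at most $3\cdot2^{2/3}\epsilon^{-2/3}+4$. □

The learner here uses only the size and the mean of its collection. It moves the empirical mean by $O(\epsilon^{1/3})$, which is about one standard error at this sample size.

### 4.2 Normal Means and Coins

A small tolerance forces a short period, and then Theorem 1 is far from tight. The teacher's difficulty is that the walk may cross zero without being caught inside the stopping interval. Each such crossing raises the expected distance from zero. The next lemma bounds their total effect.

**Lemma 2.** *Consider a cyclic pair in the Normal or coin class. Let $t_0\le N$ be inspection times, and let $h>0$ satisfy $h+b\le rt_0$. Then*
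$$E\psi_h(S_{\tau\wedge N})\le E\psi_h(S_{\tau\wedge t_0})+3(mv+b)/h.$$

*Proof.* We may assume $v>0$. Let $\zeta$ have the law of $S_m$, and put $V=mv$. We claim that for every $x$,
$$E\psi_h(x+\zeta)-\psi_h(x)\le\frac{3(V+b)}h\,P(|x+\zeta|\le h+b).\tag{2}$$
To deduce the lemma, apply (2) with $x=S_t$ on the event $\{\tau>t\}$, for each inspection time $t\in[t_0,N)$. The event $\{\tau>t,\ |S_{t+m}|\le h+b\}$ implies $\tau=t+m$. These events are therefore disjoint, and summing over $t$ gives the result.

We now prove (2). By Taylor's formula and $E\zeta=0$, its left side equals
$$\frac1h\int_{|x+y|\le h}\kappa(y)\,dy,\qquad\kappa(y)=\begin{cases}E(\zeta-y)_+,&y\ge0,\\E(y-\zeta)_+,&y<0.\end{cases}$$
In the Normal class, $\kappa(y)\le E[\zeta;\zeta>|y|]$. This equals $V$ times the density of $\zeta$ at $y$, which proves (2).

In the coin class, let $q=1-p$ and let $\beta$ be the Binomial$(m,p)$ mass function. Fix $y\ge0$, and let $i$ be the integer in $(mp+y,mp+y+1]$. Then $\kappa(y)\le\sum_{l\ge0}(l+1)\beta(i+l)$. For $s=i+l\le m$ we have $s\ge mp+l$, so
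$$\frac{\beta(s+1)}{\beta(s)}=\frac{(m-s)p}{(s+1)q}\le\frac{V-lp}{V+lq}\le\frac V{V+l}.$$
Thus $\beta(i+l)\le\beta(i)w_l$, where $w_0=1$ and $w_{l+1}=w_lV/(V+l)$. The identity $lw_{l+1}=V(w_l-w_{l+1})$ gives $\sum_llw_{l+1}\le V$. Hence
$$\sum_{l\ge0}(l+1)w_l=3+\sum_{l\ge1}(l+2)w_{l+1}\le3+3V.$$
We have shown that $\kappa(y)\le3(V+1)P(\zeta=z(y))$, where $z(y)$ is the point of $\mathbb Z-mp$ in $(y,y+1]$. Exchanging heads and tails gives the same bound for $y<0$, with $z(y)\in[y-1,y)$.

Each lattice point equals $z(y)$ on a set of $y$ of length at most 1. Also, $|x+y|\le h$ implies $|x+z(y)|\le h+1$. Integrating over $y$ proves (2). □

Combining the two lemmas bounds the cost of a cyclic teacher with a deadline.

**Lemma 3.** *Let $0<\epsilon\le1$, $1\le m\le\epsilon^{-2/3}$ and $\nu=\epsilon^{-2/3}+2b/r$. In the Normal and coin classes, every inspection time $N\ge\nu$ satisfies*
$$E[\tau\wedge N]\le C_1\sqrt\nu\,\min\{\sqrt N,\ \sqrt\nu+1/r\},$$
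*where $C_1=6800$. Consequently $P(\tau>N)\le C_1\sqrt{\nu/N}$.*

*Proof.* Note that $\nu\ge m\ge1$ and $v\le1$. If $v\le r^2\nu$, Theorem 1 gives $E\tau\le6\nu$, which suffices. So assume $v>r^2\nu$, and set $\sigma=\tau\wedge N$ and $h=r\nu/2$. Then
$$b\le h\le\tfrac12\sqrt{v\nu},\qquad h+b\le r\nu,\qquad1\le v\nu\le v^2/r^2.$$
Here $v\nu\ge1$ follows from $v=1$ in the Normal class and from $h\ge1$ in the coin class.

Let $t_0$ be the first inspection time that is at least $\nu$, so $t_0\le\min\{2\nu,N\}$. Wald's identity gives $E|S_{\tau\wedge t_0}|\le\sqrt{2v\nu}$. Since $r\ge\epsilon m/2$ and $\epsilon\nu^{3/2}\ge1$, we also have $mv/h\le4v/(\epsilon\nu)\le4\sqrt{v\nu}$. Finally, $b/h\le1\le\sqrt{v\nu}$. Lemma 2 now yields
$$E\psi_h(S_\sigma)\le17\sqrt{v\nu}.\tag{3}$$

We bound the finite quantity $Q=EM^4$ in two ways, both from Lemma 1(a). Using $\sigma\le N$ gives $Q\le148vNA$. Using (1) and $EM^3\le\sqrt{EM^2\,Q}\le2\sqrt{AQ}$ gives
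$$Q\le(128vm+20)A+64\frac vr\sqrt{AQ}\le(148+2048)\frac{v^2}{r^2}A+\frac Q2.$$
Therefore $Q\le5000\,vDA$, where $D=\min\{N,v/r^2\}\ge\nu$.

Apply Lemma 1(b) with $R=100\sqrt{vD}\ge h$. Together with (3), it gives $vE\sigma=A\le6800\,v\sqrt{\nu D}$. This proves the first claim, and Markov's inequality gives the second. □

**Theorem 2.** *Let $0<\epsilon\le1$, $0\le\delta\le1/2$ and $0\le\eta\le\infty$. Put*
$$\rho=\epsilon+\eta,\qquad n=\epsilon^{-2/3}+b/\rho.$$
*In the Normal and coin classes, with absolute implied constants,*
$$\mathcal T_1(\epsilon,\delta,\eta)=\Theta\left(n+\min\left\{\frac n\delta,\ \frac{\sqrt n}\rho\right\}\right).$$

*Proof.* We prove the upper bound here. The lower bound is proved independently, for every $k$, in Theorem 3.

Use the cyclic pair with $m=\max\{1,\lfloor\min(\eta/\epsilon,\epsilon^{-2/3})\rfloor\}$, which respects the tolerance $\eta$. We have
$$r\ge\epsilon(m+2)/6\ge\min\{\rho,\epsilon^{1/3}\}/6.$$
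So $1/r\le6/\rho+6\epsilon^{-1/3}$, and hence $\nu\le13n$. Letting $N\to\infty$ in Lemma 3 gives a pair that never fails and has $E\tau\le C(n+\sqrt n/\rho)$.

If $\delta>0$, the teacher may instead give up at the first inspection time $N\ge C_1^2\nu/\delta^2$. This time is at most $2C_1^2\nu/\delta^2$. By Lemma 3, the lesson fails with probability at most $\delta$ and has expected length at most $Cn/\delta$. The better of the two teachers meets the stated bound. □

For a Normal mean and $\eta=0$, the teacher in this proof is the first-entrance rule with a deadline of order $\epsilon^{-2/3}/\delta^2$. It takes $O(\epsilon^{-2/3}/\delta)$ samples on average and needs no agreed code. Run with accuracy $\epsilon/2$, it simultaneously teaches every learner that answers within $\epsilon/2$ of the empirical mean. These are the learners used in Theorem 2 of Walsh and Goschin [2012].

### 4.3 $k$-armed Bandits

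With several arms, the teacher has new options. It can interleave its pulls, abandon all arms when one goes badly, or use the count of one arm to convey the mean of another. The next theorem shows that these options save at most a constant factor over teaching the arms separately.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $k\ge1$ and with absolute implied constants,*
$$\mathcal T_k(\epsilon,\delta,\eta)=\Theta\left(kn+\min\left\{\frac{k^2n}\delta,\ \frac{k\sqrt n}\rho\right\}\right).$$
*The lower bound holds even if every mean is known to lie in $I=[1/4,3/4]$ and the learner sees the order of the outcomes within each arm.*

*Proof.* For the upper bound, teach each arm as in Theorem 2 with failure probability $\delta/k$.

For the lower bound, fix a pair that succeeds with probability at least $1-\delta$ for every $p\in I^k$. Let $\mathcal S$ be the event of success. For means in $I$ we have $3/16\le v\le1$. We first show that successful lessons are often long, and then that long lessons push the walks away from zero. The teacher must either wait for this error to shrink or risk failure.

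*Step 1: successful lessons are often long.* We claim that there are $p\in I^k$ and $u\ge cn$ for which
$$\mathcal G=\mathcal S\cap\Big\{\sum_a(\tau_a/u)^{1/6}\ge k\Big\}\quad\text{satisfies}\quad P_p(\mathcal G)\ge\tfrac14.\tag{4}$$

Let $f_\theta$ be the joint density or mass function of $t\ge1$ outcomes from one arm with mean $\theta$. In both classes $\partial_\theta f_\theta=f_\theta S_t/v$, so $\int|\partial_\theta f_\theta|\le\sqrt{t/v}$. Since $\sup_If_\theta\le f_{1/4}+\int_I|\partial_\theta f_\theta|\,d\theta$, we get
$$\int\sup_{\theta\in I}f_\theta\le1+\tfrac12\sqrt{16t/3}\le\tfrac94\sqrt t.$$

For a count vector $\mathbf t=(t_1,\dots,t_k)$, consider running the learner on the first $t_a$ entries of each tape $a$. Let $\mathcal B_{\mathbf t}$ be the event that its answer is $\epsilon$-accurate on every arm. This event does not depend on the teacher. For fixed data and seed, the answer is accurate for at most a fraction $(4\epsilon)^k$ of $I^k$. So the average of $P_p(\mathcal B_{\mathbf t})$ over uniform $p\in I^k$ is at most $\prod_a9\epsilon\sqrt{t_a}$.

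Sum this bound over all $\mathbf t$ with $\sum_a(t_a/u)^{1/6}<k$. The indicator of that condition is at most $\exp(k-\sum_a(t_a/u)^{1/6})$, so the sum is at most
$$\Big(9e\,\epsilon\sum_{t\ge1}\sqrt t\,e^{-(t/u)^{1/6}}\Big)^k\le(C\epsilon u^{3/2})^k.$$
The last inequality holds for every $u>0$, because each summand is at most $C\sqrt u\,(1+t/u)^{-2}$.

Choose $u=c\epsilon^{-2/3}$ so that $C\epsilon u^{3/2}\le1/4$. Then for some $p$, the union of these events $\mathcal B_{\mathbf t}$ has probability at most $1/4$. Success with counts $\mathbf t$ implies $\mathcal B_{\mathbf t}$, and $P_p(\mathcal S)\ge1/2$. This proves (4) when $n\le9\epsilon^{-2/3}$.

Otherwise we are in the coin class, with $\rho<1/8$ and $1/\rho\ge8n/9$. Take $p_a=1/2+2\rho$ for all $a$. On success, $\bar X^a-1/2$ lies in $[\rho,3\rho]$. It is also an integer multiple of $1/(2\tau_a)$, so $\tau_a\ge1/(6\rho)$. Thus (4) holds with $u=1/(6\rho)$.

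Fix $p$ and $u$ as in (4). By convexity, $\tau\ge ku$ on $\mathcal G$, and so
$$E\tau\ge ckn.\tag{5}$$

*Step 2: long lessons accumulate local time.* For one arm, define
$$g(x)=E|x+\xi|-|x|\ge0,\qquad L_t=\sum_{i=0}^{t-1}g(S_i).$$
Then $L_t$ is nondecreasing and $|S_t|-L_t$ is a martingale. Its increments have conditional variance at most $v\le1$, since the absolute value is 1-Lipschitz.

Fix $\ell>0$ and an integer $t\ge1$. Let $\sigma=t\wedge\min\{i\ge0:L_{i+1}>\ell\}$, which is a stopping time because $L_{i+1}$ is known at time $i$. Then $E|S_\sigma|=EL_\sigma\le\ell$. Lemma 1 with $h=0$ and $R=18\sqrt t$ gives $vE\sigma\le72\ell\sqrt t$. Since $L_t\le\ell$ implies $\sigma=t$,
$$P(L_t\le\ell)\le384\,\ell/\sqrt t.\tag{6}$$

The teacher chooses its counts adaptively, so we need a form of (6) that holds at all times at once. Put $s=u/513^6$ and
$$W=\sup_{t\ge0}\big[(t/s)^{1/6}-L_t/\sqrt s\big]\ge0.$$
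Suppose $W>w>0$. Then there are integers $t$ and $i\ge0$ with $2^iw\le(t/s)^{1/6}<2^{i+1}w$ and $L_t\le2^{i+1}w\sqrt s$. By monotonicity, the same bound on $L$ holds at time $\lceil s(2^iw)^6\rceil\le t$. Hence (6) gives
$$P(W>w)\le\sum_{i\ge0}\frac{384\cdot2^{i+1}w}{(2^iw)^3}=\frac{1024}{w^2},$$
and therefore $EW\le64$.

Let $S^a$, $L^a$ and $W_a$ denote these quantities for arm $a$, and put $\Lambda=\sum_aL^a_{\tau_a}$. By Markov's inequality and (4), the event $\mathcal G\cap\{\sum_aW_a\le512k\}$ has probability at least $1/8$. On this event,
$$\Lambda/\sqrt s\ge\sum_a(\tau_a/s)^{1/6}-\sum_aW_a\ge513k-512k=k.$$
It follows that
$$E[\Lambda;\mathcal S]\ge k\sqrt s/8\ge ck\sqrt n.\tag{7}$$

*Step 3: local time costs samples or confidence.* We may assume that $\rho$ and $E\tau$ are finite. Let
$$Z=\sum_a|S^a_{\tau_a}|-\Lambda.$$
Each pull advances exactly one of the martingales $|S^a|-L^a$. So $Z$ is the final value of a martingale, indexed by the total number of pulls, whose increments have conditional variance at most 1. The stopped martingale is bounded in $L^2$, with $EZ=0$ and $EZ^2\le E\tau$.

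On success, each empirical mean is within $\rho$ of the truth, so $\sum_a|S^a_{\tau_a}|\le\rho\tau$. By the Cauchy–Schwarz inequality,
$$E[\Lambda;\mathcal S]\le\rho E\tau-E[Z;\mathcal S]=\rho E\tau+E[Z;\mathcal S^c]\le\rho E\tau+\sqrt{\delta E\tau}.$$
By (7), one of the last two terms is at least $ck\sqrt n/2$. Hence $E\tau\ge c\min\{k\sqrt n/\rho,\ k^2n/\delta\}$. Together with (5), this proves the theorem. □

An unrestricted learner can therefore be taught all $k$ means, without error, in $\Theta(k\epsilon^{-2/3})$ pulls. A learner tied to the empirical means behaves differently. For coins with $\eta\le\epsilon$ the cost is $\Theta(\min\{k^2/(\epsilon\delta),\ k\epsilon^{-3/2}\})$. This grows quadratically in the number of arms until $k$ reaches about $\delta/\sqrt\epsilon$.

## 5 Teaching by First Entrance

We return to the quantity in Theorem 3 of Walsh and Goschin [2012], the expectation of $\tau=\min\{t\ge1:|S_t|\le\epsilon t\}$. Their argument bounds the time for the walk to fall below $\epsilon t$, and separately the time for it to rise above $-\epsilon t$. The two conditions must hold together, however, and while $\epsilon t$ is small the walk usually jumps over the whole interval. The true asymptotics have a closed form.

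**Theorem 4.** *In the Normal class, the first entrance time satisfies*
$$\lim_{\epsilon\to0}\epsilon^{4/3}E\tau=\gamma:=(9/16)^{1/3}\,\Gamma(5/3)\approx0.745.$$

*Proof.* Put $n=\epsilon^{-2/3}$ and $Y=\tau/n$. Lemma 3 with $m=1$ shows that $E\tau=O(n^2)$ and that the laws of $Y$ are tight. A union bound gives
$$P(Y\le y)\le\sum_{t\le yn}\frac{2\epsilon t}{\sqrt{2\pi t}}\le y^{3/2},$$
so the variables $1/Y$ are uniformly integrable.

We first replace time by distance. By the definition of $\tau$, we have $0\le\epsilon\tau-|S_\tau|\le\epsilon+|\xi_\tau|$. Moreover,
$$(E|\xi_\tau|)^8\le E\sum_{t\le\tau}\xi_t^8=105E\tau=O(n^2).$$
Therefore $\epsilon^{4/3}E\tau=E|S_\tau|/\sqrt n+o(1)$.

Take any sequence $\epsilon\to0$ along which $Y$ converges in law to some $Y_*$ and $E|S_\tau|/\sqrt n$ converges to some $\mu$. By tightness and boundedness, it suffices to prove $\mu=\gamma$. Define
$$F(\lambda)=Ee^{-\lambda Y_*},\qquad G(\lambda)=E\frac{e^{-\lambda Y_*}}{2Y_*}.$$
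The function $G$ is bounded and continuous on $[0,\infty)$, and $F=-2G'$ on $(0,\infty)$.

*Step 1: expressing $\mu$ through $F$.* Fix $K>0$ and let $t=\lceil Kn\rceil$, so that $\epsilon t\to0$. Optional stopping gives $E|S_{\tau\wedge t}|\le E|S_\tau|$. Lemma 2 with $h=\epsilon t$, followed by Fatou's lemma, gives
$$E|S_\tau|\le E|S_{\tau\wedge t}|+\frac3{\epsilon t}+\frac{\epsilon t}2\le E|S_{\tau\wedge t}|+\frac{3\sqrt n}K+o(1).$$
On $\{\tau<t\}$ we have $|S_\tau|\le\epsilon t$, and $S_t-S_\tau$ is conditionally $N(0,t-\tau)$. Consequently
$$E|S_{\tau\wedge t}|=E|S_t|-E[|S_t|-|S_\tau|;\tau<t]=\sqrt{2/\pi}\,E\big[\sqrt t-\sqrt{(t-\tau)_+}\big]+O(\epsilon t).$$
Dividing by $\sqrt n$ and passing to the limit gives $0\le\mu-J(K)\le3/K$, where
$$J(K)=\sqrt{2/\pi}\,E\big[\sqrt K-\sqrt{(K-Y_*)_+}\big].$$
So $J$ is bounded and tends to $\mu$ at infinity. It follows that
$$\mu=\lim_{\lambda\downarrow0}\lambda\int_0^\infty e^{-\lambda K}J(K)\,dK=\lim_{\lambda\downarrow0}\frac{1-F(\lambda)}{\sqrt{2\lambda}}.\tag{8}$$

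*Step 2: an equation for $G$.* Decompose the event $\{|S_t|\le\epsilon t\}$ according to the value of $\tau\le t$. Given the path up to $\tau=s<t$, its conditional probability is $2\epsilon t/\sqrt{2\pi(t-s)}$ times a factor in $[e^{-2\epsilon^2t^2},1]$. The same estimate with $s=0$ holds for its unconditional probability. Hence
$$a_t:=\frac{P(\tau=t)}{2\epsilon t}+\sum_{s<t}\frac{P(\tau=s)}{\sqrt{2\pi(t-s)}}\quad\text{satisfies}\quad e^{-2\epsilon^2t^2}\le a_t\sqrt{2\pi t}\le e^{2\epsilon^2t^2}.$$
Thus $a_t\sqrt{2\pi t}\to1$ uniformly over $t\le n^{5/4}$. For every $t$ we also have $a_t\le1+1/\epsilon$.

Fix $\lambda>0$ and let $B_n=n^{-1/2}\sum_{t\ge1}e^{-\lambda t/n}/\sqrt{2\pi t}$, which tends to $1/\sqrt{2\lambda}$. Since $\epsilon\tau\sqrt n=Y$,
$$n^{-1/2}\sum_{t\ge1}a_te^{-\lambda t/n}=E\frac{e^{-\lambda Y}}{2Y}+B_nEe^{-\lambda Y}.$$
The terms with $t>n^{5/4}$ contribute $o(1)$, so the left side tends to $1/\sqrt{2\lambda}$. By uniform integrability on the right side,
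$$G(\lambda)=\frac{1-F(\lambda)}{\sqrt{2\lambda}}.\tag{9}$$

Equations (8) and (9) give $\mu=G(0)$. Substituting $F=-2G'$ into (9) gives $G'=\sqrt{\lambda/2}\,G-1/2$. Multiply by $\exp(-\frac{\sqrt2}3\lambda^{3/2})$ and integrate over $(0,\infty)$. Because $G$ is bounded,
$$G(0)=\frac12\int_0^\infty\exp\Big(-\frac{\sqrt2}3\lambda^{3/2}\Big)d\lambda=\gamma.\qquad\square$$

Walsh and Goschin also cap the lesson at the Hoeffding sample size, which is at least of order $\epsilon^{-2}$. This does not change the exponent. By Lemma 3, the capped rule fails with probability $O(\epsilon\sqrt n)$, where $n$ is as in Theorem 2 with $\eta=0$. That theorem then forces a worst-case expected length of $\Omega(\sqrt n/\epsilon)$. This is $\Omega(\epsilon^{-4/3})$ for a Normal mean and $\Omega(\epsilon^{-3/2})$ for coins.

The rate $1/\epsilon$ is correct for a fair coin, whose walk cannot change sign without visiting zero. There $|S_{\tau\wedge t}|$ is a martingale for $t\ge1$, so $E|S_\tau|=1/2$. Since $\epsilon(\tau-1)-1/2\le|S_\tau|\le\epsilon\tau$, we get $1/(2\epsilon)\le E\tau\le1+1/\epsilon$. An experiment with a fair coin would therefore not reveal the slower general behavior.

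## 6 Conclusions

We have determined the expected time needed to teach Normal means, coins and bandits by stopping, jointly in the accuracy, confidence, tolerance and number of arms. The optimal rate for one mean is $\epsilon^{-2/3}$, and a single deterministic pair attains it without error for every distribution of variance at most 1. For a Normal mean, a learner that reports the empirical average reaches the same rate at fixed confidence, but needs order $\epsilon^{-4/3}$ samples if it may never fail. The corresponding problem in an MDP, where the teacher must travel between the parameters it teaches, is not addressed here.
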